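# Design-Based Assessment of Population Overlap Reduces to Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An O-value is a distribution-free upper confidence bound on the overlap between treated and control groups. Existing O-values fit a score on one part of the data and inspect it on the rest. We ask how much this restriction loses against procedures that never fit a score. Suppose the competitor uses $n$ observations and remains valid when the covariates are held fixed. We show that, for every $K\ge 12$, a score-based O-value on $O(n^{1+8/K}\log^2 n)$ observations is at most $K$ times the competitor's median with high probability, under every distribution. The exponent $1+\Theta(1/K)$ is optimal. In contrast, a competitor that also exploits the random sampling of covariates can report a value near $0$ while every score-based O-value on $n^{2-\epsilon}$ observations stays near $1/2$. Our main tool is a decomposition theorem: if no coordinate of a binary random vector can be confidently predicted from the others, then a mildly thinned copy of it is close to a vector corrupted by independent noise.

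**Keywords:** overlap, O-value, propensity score, design-based inference, data splitting, sample complexity

## 1 Introduction

Causal comparisons in observational studies require that each unit could have received either treatment. For a binary treatment $T$ and covariates $X$, let $e(x)=\mathbb P(T=1\mid X=x)$. Lei et al. [2021] measure this requirement by the *population overlap slack*
$$\mathcal O^*=\operatorname{ess\,inf}\,\min\{e(X),1-e(X)\}.$$
They call a statistic $\hat{\mathcal O}$ an *O-value* if $\mathbb P(\mathcal O^*\le\hat{\mathcal O})\ge1-\alpha$ for i.i.d. data from any distribution.

Their four O-values are based on differences in means, tails and ranks, and on classification error (DiM, DiT, DiR and CE). All four learn a scalar score on one fold and evaluate it on another. In the population this loses nothing, since the true propensity score preserves $\mathcal O^*$. With finitely many observations, it requires us to predict where overlap fails before we can report that it fails.

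Other procedures make no such prediction. For instance, pair the units by their covariates, as in the cross-match test [Rosenbaum, 2005]. Each pair receives two different treatments with probability at least $2\mathcal O^*(1-\mathcal O^*)$, so a shortage of such pairs gives an O-value. The same can be done with larger matched sets, graphs, or global features of the assignment vector. *Can any such procedure detect a lack of overlap that no learned score can detect?*

The answer depends on the following property, which the pairing procedure has.

**Condition 1 (Design Validity).** *For any fixed $x_1,\dots,x_n$ and independent $T_i\sim\mathrm{Bernoulli}(e_i)$ with arbitrary $e_i\in[0,1]$,*
$$\mathbb P\Big(\hat{\mathcal O}\ge\min_i\min\{e_i,1-e_i\}\Big)\ge1-\alpha .$$

This is the guarantee sought in design-based inference, where only the assignment is random. By conditioning on the covariates, a design-valid statistic is an O-value.

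We prove that every design-valid O-value can be replaced by a DiT O-value, losing a constant factor in the reported value and a small power of the sample size. We also determine the order of that power. Without Condition 1, no such replacement is possible. Table 1 summarizes the results.

| Competitor on $n$ observations | Loss allowed in the O-value | Observations needed by a score |
|---|---|---|
| Design-valid | Constant factor $K\ge 12$ | $n^{1+\Theta(1/K)}$ |
| Design-valid | Factor of order $\log n/\log\log n$ | $n\cdot\mathrm{polylog}(n)$; no smaller order of factor suffices |
| Valid for i.i.d. data only | Any constant factor | At least $n^{2-o(1)}$ |

Table 1: Worst-case cost of assessing overlap through a score.

These are statements about information. Our learner is computationally inefficient and its constants are large, so we do not propose it for data analysis.

## 2 Preliminaries

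### 2.1 Notation and assumption

The covariate space is an arbitrary measurable space. Unless stated otherwise, observations are i.i.d. from a law $P$. We fix $\alpha\in(0,1/4]$. O-values take values in $[0,1/2]$ and may be randomized. Write
$$\operatorname{med}_P(\hat{\mathcal O})=\inf\{\omega:\mathbb P(\hat{\mathcal O}\le\omega)\ge1/2\}.$$
Let $[M]=\{1,\dots,M\}$, let $I(\cdot)$ denote an indicator, and let $d_{\mathrm{TV}}$ denote total variation distance. For $a\le 1/2$, the distance from $p$ to $[a,1-a]$ is
$$v_a(p)=(a-p)_++(a-(1-p))_+ .$$

### 2.2 Score-based O-values

A score is a possibly randomized function $S\in[0,1]$ of $X$. Let $\mathcal A$ consist of the tails $[0,y]$ and $[y,1]$ with $y\in[0,1]$. By Bayes' rule, the population DiT bound in Theorem 3.3 of Lei et al. [2021] equals
$$\mathcal O^+_{\mathrm{DiT}}=\inf\big\{\mathbb P(T=t\mid S\in A):\ t\in\{0,1\},\ A\in\mathcal A,\ \mathbb P(S\in A)>0\big\}\ \ge\ \mathcal O^*.$$

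A *score-based O-value* splits the data into two folds of fixed sizes and learns a score on the first by any method. To the pairs $(T_i,S_i)$ in the second fold, it applies a rule that is a $1-\alpha$ upper confidence bound for $\mathcal O^+_{\mathrm{DiT}}$ under every law of $(T,S)$.

Our lower bounds cover this whole class. Our upper bound uses one rule, which we call the *binomial DiT O-value*. Sort the $m$ units of the second fold by score, breaking ties at random. For each $i\le m$ and $t\in\{0,1\}$, count the units with $T=t$ among the lowest $i$ scores, and likewise among the highest $i$. Convert each count $c$ into the Clopper–Pearson bound
$$\sup\{q:\mathbb P(\mathrm{Bin}(i,q)\le c)>\alpha/(4m)\}.$$
Report the smallest of these $4m$ bounds, capped at $1/2$.

**Proposition 2.1.** *The exact DiM, DiT, DiR and CE O-values on a single split are score-based. The binomial DiT O-value is score-based and design-valid.*

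### 2.3 A general strategy

Let $\mathcal M_\omega$ denote the mixtures of product Bernoulli laws whose success probabilities all lie in $[\omega,1-\omega]$. It contains the law of any binary vector whose coordinates have been flipped independently with probability $\omega$. Under any law in $\mathcal M_\omega$, a design-valid O-value falls below $\omega$ with probability at most $\alpha$.

Hence, if a design-valid O-value is usually small, the assignment law is far from $\mathcal M_\omega$. We show that this forces some assignments in a slightly larger sample to be predictable from the others. Linear programming duality then gives one leave-one-out predictor that works for all distributions. Finally, we extract from it a score that works on new data.

### 2.4 Contrast with earlier reductions from testing to learning

D'Amour et al. [2021] show that strict overlap limits the accuracy of every classifier. Our result is a finite-sample converse. Gerber et al. [2023] show that classifier-based tests are nearly minimax for testing equality of distributions in several specific families. Shi et al. [2026] test trade-off functions when the optimal rejection regions lie in a family of low complexity. We make no assumption on the alternative.

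Vadhan [2017] and Kothari and Livni [2018] give general conversions from tests to learners. The latter turn an $n$-sample test against fair-coin labels into a learner with excess error $\epsilon$, using $O(n^3/\epsilon^2)$ samples. Our null hypothesis allows unknown, heterogeneous probabilities. Moreover, an additive error guarantee does not control $\mathcal O^*$, which can be determined by rare covariate values. In the other direction, Dicker [2014] and Kong and Valiant [2018] show that, with isotropic covariates, predictability can be estimated from quadratically fewer samples than prediction requires. We use their statistic in Section 4.2.

Our decomposition theorem concerns a two-sided version of the sources of Santha and Vazirani [1986]. Hajek and Berger [1987] extract independent noise from binary Markov random fields of bounded degree. Broman et al. [2006] study how extractability differs from having bounded conditional probabilities. We allow arbitrary dependence and pay for it by thinning. The idea of comparing noise with erasure comes from Samorodnitsky [2016] and Polyanskiy and Wu [2017]. Here we apply it to the inverse of a noise channel.

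## 3 From Design-Valid O-values to Scores

All proofs are in Appendix A.

### 3.1 Thinning turns unpredictability into noise

Unpredictable assignments need not be close to $\mathcal M_\omega$. Consider the law on $\{0,1\}^M$ proportional to $2^{-|\sum_i t_i-M/2|}$. The conditional probability of each coordinate given the others lies in $[1/3,2/3]$. Yet the total stays within $O_{\mathbb P}(1)$ of $M/2$, which is impossible in $\mathcal M_\omega$ for fixed $\omega>0$. Random thinning removes every obstruction of this kind.

**Theorem 3.1.** *Let $(T_1,\dots,T_M)$ be any binary random vector and let $p_i=\mathbb P(T_i=1\mid T_{-i})$. Suppose that*
$$0<3\omega<a\le1/2,\qquad\lambda\ge3,\qquad0<\delta\le(1-3\omega/a)^{\lambda+2}.$$
*Let $R$ contain each index independently with probability $\delta$, and let $\mathcal L_R$ be the marginal law of $(T_i)_{i\in R}$. Then*
$$\mathbb E_R\,d_{\mathrm{TV}}(\mathcal L_R,\mathcal M_\omega)\le4\delta\sum_{i=1}^M\mathbb E\,v_a(p_i)+2\delta M\,3^{1-\lambda}.$$

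Suppose every $p_i$ lies in $[a,1-a]$ and $\omega\le a/6$. Taking $\lambda=1+2\log_3M$ for $M\ge3$ gives error at most $2/M$ while retaining a fraction $M^{-O(\omega/a)}$ of the coordinates.

The proof removes noise from one coordinate at a time. This makes the coordinate more informative about the others, which could prevent us from removing their noise later. Retaining it only with probability $\delta$ offsets the increase.

### 3.2 Domination by leave-one-out predictions

Let $\hat{\mathcal O}$ be design-valid on $n\ge100$ observations. Fix $K\ge12$ and $0<\omega<1/(2K)$, and put $a=K\omega/2$. Let $\phi$ be the probability that $\hat{\mathcal O}\le\omega$ given the data. For a dataset $B$ of size $M$, let $\bar\phi(B)$ be the average of $\phi$ over all ordered $n$-tuples of distinct units in $B$.

**Proposition 3.1.** *If $M\ge2n(5400n)^{8/K}$, there are measurable functions $g_0(x;D),g_1(x;D)\in[0,1]$, symmetric in the $M-1$ observations $D$, such that for every dataset $B$ of size $M$,*
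$$\bar\phi(B)\le0.3+\frac{8n}{M}\sum_{i\in B}\sum_{t=0}^1g_t(X_i;B_{-i})\{a-I(T_i=t)\}.\tag{1}$$

We can read $g_t(X_i;B_{-i})$ as a bet that unit $i$ receives treatment $t$ with probability below $a$. Inequality (1) says that these bets make a profit on every dataset where $\hat{\mathcal O}$ is frequently small. The bets do not depend on $P$.

### 3.3 The main result

**Theorem 3.2.** *For each $\eta\in(0,1)$ there is a constant $C=C(\alpha,\eta)$ with the following property. Let $\hat{\mathcal O}$ be any design-valid O-value on $n\ge2$ observations, and let $K\ge12$. There is a learner whose binomial DiT O-value $\tilde{\mathcal O}$ uses at most*
$$C\,n^{1+8/K}\log^2n$$
*observations in total and satisfies, for every $P$,*
$$\mathbb P\big(\tilde{\mathcal O}\le K\operatorname{med}_P(\hat{\mathcal O})\big)\ge1-\eta .$$

The constant does not depend on $K$, on the covariate space, or on the level of overlap.

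## 4 Lower Bounds

### 4.1 The trade-off is necessary

**Theorem 4.1.** *Let $n\to\infty$, let $12\le K\le\log n/(100\log\log n)$, and put $\omega=0.1/K$. There is a design-valid O-value $\hat{\mathcal O}$ on $n$ observations with the following property. For every score-based O-value $\tilde{\mathcal O}$ on at most $n^{1+1/(25K)}$ observations, some $P$ satisfies*
$$\mathbb P(\hat{\mathcal O}=\omega)=1-o(1),\qquad\mathbb P(\tilde{\mathcal O}>K\omega)\ge1-\alpha-o(1).$$

For fixed $K$, the optimal exponent therefore lies between $1+1/(25K)$ and $1+8/K$.

Now allow $n\log^sn$ observations, with $s\ge3$ fixed. For large $n$, Theorem 3.2 attains $K=16\log n/\log\log n$, whereas Theorem 4.1 excludes $K=\log n/(100s\log\log n)$. The optimal factor thus has exact order $\log n/\log\log n$.

### 4.2 Design validity is necessary

**Theorem 4.2.** *Fix $0<\omega<a<1/2$ and $\epsilon\in(0,1)$. There are families $\mathcal P_n$, not depending on these constants, and O-values $\hat{\mathcal O}$ on $n$ observations such that:*

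1. *$\mathbb P(\hat{\mathcal O}=\omega)\to1$ uniformly over $\mathcal P_n$.*
2. *Every score-based O-value on at most $n^{2-\epsilon}$ observations exceeds $a$ with probability at least $1-\alpha-o(1)$ at some $P\in\mathcal P_n$.*

For example, an O-value can report $0.01$ where every score-based O-value on $n^{1.99}$ observations reports more than $0.49$. Theorem 3.2 transfers this separation to all design-based methods.

**Corollary 4.1.** *For large $n$, every design-valid O-value on at most $n^{2-\epsilon}$ observations has median greater than $\epsilon/100$ at some $P\in\mathcal P_n$.*

Since $\omega$ in Theorem 4.2 is arbitrary, the i.i.d. assumption can be worth almost a square in the sample size.

## 5 Conclusion

Among design-valid procedures, learning a score and inspecting its tails is nearly the most powerful way to assess overlap. The loss is a factor $K$ in the O-value together with a factor $n^{\Theta(1/K)}$ in the sample size. Any larger improvement must use the random sampling of the covariates.

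We have not determined the sharp constant in the exponent or the trade-off for $K<12$. We also do not know whether an efficiently computable design-valid O-value always yields an efficiently computable score at this sample size.

# APPENDIX

## A Technical Proofs

For a score $S$ with distribution function $F_S$, define its *randomized rank*
$$U=F_S(S-)+V\{F_S(S)-F_S(S-)\},$$
where $V$ is an independent uniform variable. Then $U$ is uniform. Every event $\{S\in A\}$ with $A\in\mathcal A$ equals $\{U\le u\}$ or $\{U\ge1-u\}$ almost surely, where $u=\mathbb P(S\in A)$.

### A.1 Proof of Proposition 2.1

Lei et al. [2021] construct each exact O-value as an upper confidence bound for the corresponding population bound. For the first claim, it therefore suffices to show that the DiM, DiR and CE population bounds are at least $\omega:=\mathcal O^+_{\mathrm{DiT}}$. Assume $\omega>0$. By taking limits, the inequality $\mathbb P(T=t,S\in A)\ge\omega\,\mathbb P(S\in A)$ also holds for complements of tails. Every threshold classifier thus has error at least $\omega$, which settles CE.

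Let $\pi=\mathbb P(T=1)$, let $P_t$ be the law of $S$ given $T=t$, and put
$$c_-=\frac{(1-\pi)\omega}{\pi(1-\omega)}\le1\le c_+=\frac{(1-\pi)(1-\omega)}{\pi\omega}.$$
With $z=P_0([y,1])$, the tail inequalities give
$$\max\{c_-z,\,1-c_+(1-z)\}\le P_1([y,1])\le\min\{c_+z,\,1-c_-(1-z)\}.$$
The outer expressions are the upper tail functions of two laws $P_1^\pm$ with $c_-\le dP_1^\pm/dP_0\le c_+$. Replacing $P_1$ by either one gives overlap slack at least $\omega$.

Since $P_1$ lies stochastically between these laws, its absolute mean difference from $P_0$ is at most the larger of theirs. The same holds for the distance of the Mann–Whitney probability from $1/2$. The bounds in Theorems 3.1 and 3.5 of Lei et al. [2021] dominate the slack and decrease with these discrepancies. So the DiR bound, and the DiM bound standardized under $P_0$, are at least $\omega$. Exchanging the groups handles standardization under $P_1$.

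For the binomial rule, $I(U\le u)$ has conditional mean given $S$ equal to a convex combination of $I(S<y)$ and $I(S\le y)$ for some $y$. Hence $\mathbb P(T=t\mid U\le u)\ge\mathcal O^+_{\mathrm{DiT}}$. Given the $(i+1)$-th smallest randomized rank $u$, with $u=1$ if $i=m$, the count among the lowest $i$ units is $\mathrm{Bin}(i,\mathbb P(T=t\mid U\le u))$. Upper tails are symmetric, and a union bound gives coverage.

In the setting of Condition 1, condition on the first fold, the scores and the tie-breaking. Each count is then stochastically at least $\mathrm{Bin}(i,\min_j\min\{e_j,1-e_j\})$, and the same union bound applies. □

### A.2 Proof of Theorem 3.1

We first bound the effect of removing noise from a single coordinate. Put
$$b=a/3,\qquad\beta=\frac b{1-b},\qquad\Gamma=\frac b{b-\omega}=(1-3\omega/a)^{-1}.$$
Let $\bar q$ be the projection of $q$ onto $[b,1-b]$, and let $q^*=(\bar q-\omega)/(1-2\omega)\in(0,1)$. Flipping a $\mathrm{Bernoulli}(q^*)$ variable with probability $\omega$ gives a $\mathrm{Bernoulli}(\bar q)$ variable.

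Let $f$ be the probability density on $(0,\infty)$ proportional to $\min\{\tau/\beta,\beta/\tau\}^\lambda$. It satisfies
$$f(\tau')\le\Gamma^\lambda f(\tau)\quad\text{whenever }\tau'/\tau\in[1/\Gamma,\Gamma].\tag{2}$$
For $m_0,m_1\ge0$, define the positively homogeneous function
$$F(m_0,m_1)=\int_0^\infty(\tau m_0-m_1)_+f(\tau)\,d\tau .$$

**Lemma A.1.** *Fix $m_0,m_1\ge0$, and for $q_0,q_1\in[0,1]$ let*
$$G(q_0,q_1)=F(m_0q_0,m_1q_1)+F\big(m_0(1-q_0),m_1(1-q_1)\big)-F(m_0,m_1).$$
*Then $0\le G(q_0^*,q_1^*)\le\Gamma^{\lambda+2}G(q_0,q_1)$.*

*Proof.* If $m_0m_1=0$, then $G\equiv0$. Otherwise let $r=m_1/m_0$. Since $(1-q)^*=1-q^*$, we may assume $q_1\le q_0$. Substituting $\tau=ry$ gives
$$G=m_1r\int_0^\infty\Lambda(y)f(ry)\,dy,\qquad
\Lambda(y)=\begin{cases}(yq_0-q_1)_+,&y\le1,\\ \big(1-q_1-y(1-q_0)\big)_+,&y\ge1.\end{cases}$$
The function $\Lambda$ is nondecreasing in $q_0$, nonincreasing in $q_1$, and zero when $q_0=q_1$. Projection onto $[b,1-b]$ either makes $q_0$ and $q_1$ equal, or gives $q_1\le\bar q_1<\bar q_0\le q_0$. So projection does not increase $G$, and we may assume $b\le q_1<q_0\le1-b$.

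Now $\Lambda$ is a tent of height $q_0-q_1$ at $y=1$, with endpoints $\ell_-=q_1/q_0$ and $\ell_+=(1-q_1)/(1-q_0)$. Hence
$$G=m_1r\,(q_0-q_1)\sum_\pm|\ell_\pm-1|\int_0^1(1-s)\,f\big(r(1-s+s\ell_\pm)\big)\,ds.\tag{3}$$
For $(q_0^*,q_1^*)$, the height is multiplied by $1/(1-2\omega)\le\Gamma$, and the endpoints become
$$\ell_-^*=\frac{q_1-\omega}{q_0-\omega},\qquad\ell_+^*=\frac{1-q_1-\omega}{1-q_0-\omega}.$$
Every $z\ge b$ satisfies $z/\Gamma\le z-\omega\le z$. Therefore $|\ell^*_\pm-1|\le\Gamma|\ell_\pm-1|$ and $\ell_\pm^*/\ell_\pm\in[1/\Gamma,\Gamma]$. The argument of $f$ in (3) thus changes by a factor in $[1/\Gamma,\Gamma]$. Applying (2) and multiplying the three factors proves the lemma. □

**Step 1: a potential.** For a law $Q$ on binary vectors and a coordinate $j$, write $Q(t,y)$ for the probability that coordinate $j$ equals $t$ and the others equal $y$. Let $p_j^Q$ be the conditional probability that coordinate $j$ equals $1$ given the others. Define
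$$\Psi_j(Q)=\sum_y\big\{F(Q(0,y),Q(1,y))+F(Q(1,y),Q(0,y))\big\}.$$
By homogeneity, $\Psi_j(Q)=\mathbb E_Q[F(1-p_j^Q,p_j^Q)+F(p_j^Q,1-p_j^Q)]$.

For $s\ge\beta$, the mass of $f$ above $s$ is $\frac{\lambda+1}{2\lambda}(\beta/s)^{\lambda-1}$. At least half the mass thus lies above $\beta$, and
$$F(1-p,p)\ge\tfrac12\big(\beta(1-p)-p\big)_+\ge\tfrac12(b-p)_+ .$$
Next let $\tau_0=a/(1-a)\in[3\beta,1]$. Integrating the tail gives $\int(\tau-\tau_0)_+f(\tau)\,d\tau\le3^{1-\lambda}$, so
$$F(1-p,p)\le\big(\tau_0(1-p)-p\big)_++(1-p)3^{1-\lambda}\le2(a-p)_++(1-p)3^{1-\lambda}.$$
Together these yield
$$\tfrac12\,\mathbb E_Q\,v_b(p_j^Q)\le\Psi_j(Q)\le2\,\mathbb E_Q\,v_a(p_j^Q)+3^{1-\lambda}.\tag{4}$$

**Step 2: the construction.** Let $R_i=R\cap[i]$ and $J_i=R_i\cup\{i+1,\dots,M\}$. We define a law $Q_i$ on $\{0,1\}^{J_i}$ that depends only on $R_i$. Start with the law $Q_0$ of $(T_1,\dots,T_M)$.

- If $i\notin R$, let $Q_i$ be the marginal of $Q_{i-1}$ without coordinate $i$.
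- If $i\in R$, keep that marginal and replace the conditional probability $q=p_i^{Q_{i-1}}$ of coordinate $i$ by $q^*$.

Call these two possibilities $Q^{\mathrm{drop}}$ and $Q^{\mathrm{keep}}$, and take $j>i$. Fix the values of all coordinates other than $i$ and $j$. Let $m_t$ be the probability under $Q_{i-1}$ of these values together with coordinate $j$ equal to $t$. Let $q_t$ be the corresponding conditional probability that coordinate $i$ equals $1$.

This configuration contributes $G(q_0,q_1)$ to $\Psi_j(Q_{i-1})-\Psi_j(Q^{\mathrm{drop}})$, plus the same expression with subscripts $0$ and $1$ exchanged. Its contribution to $\Psi_j(Q^{\mathrm{keep}})-\Psi_j(Q^{\mathrm{drop}})$ has $q_t^*$ in place of $q_t$. Since $\delta\Gamma^{\lambda+2}\le1$, Lemma A.1 gives
$$(1-\delta)\Psi_j(Q^{\mathrm{drop}})+\delta\,\Psi_j(Q^{\mathrm{keep}})\le\Psi_j(Q_{i-1}).$$
Iterating over $i<j$, we obtain
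$$\mathbb E_R\,\Psi_j(Q_{j-1})\le\Psi_j(Q_0).\tag{5}$$

**Step 3: the approximation error.** Let $\tilde Q_i$ be obtained from $Q_i$ by flipping each coordinate in $R_i$ independently with probability $\omega$. Put $\Delta_i=d_{\mathrm{TV}}(\tilde Q_i,\mathcal L_{J_i})$. Then $\Delta_0=0$ and $\tilde Q_M\in\mathcal M_\omega$.

If $i\notin R$, marginalization gives $\Delta_i\le\Delta_{i-1}$. If $i\in R$, flipping only coordinate $i$ of $Q_i$ gives the law $Q_{i-1}$ with $q$ replaced by $\bar q$. This law is at distance $\mathbb E_{Q_{i-1}}v_b(q)$ from $Q_{i-1}$. Flipping the coordinates in $R_{i-1}$ cannot increase that distance. By (4),
$$\Delta_i\le\Delta_{i-1}+2I(i\in R)\,\Psi_i(Q_{i-1}).$$
The event $\{i\in R\}$ is independent of $Q_{i-1}$. By (5), $\mathbb E_R\Delta_M\le2\delta\sum_i\Psi_i(Q_0)$, and the upper bound in (4) completes the proof. □

### A.3 Proof of Proposition 3.1

Fix the $M$ covariates. Condition 1 gives $\mathbb E\phi\le\alpha$ for independent treatments with all $e_i\in(\omega,1-\omega)$. By continuity in the $e_i$ and by mixing, this holds under every law in $\mathcal M_\omega$.

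Take $\delta=2n/M$ and $\lambda=1+\log_3(200n)$. We have $3\omega/a=6/K$. Also $(1-6/K)^{-1}\le3^{8/K}$ for $K\ge12$, by convexity of $-\log(1-6z)$ on $[0,1/12]$. Thus $\Gamma^{\lambda+2}\le(5400n)^{8/K}\le1/\delta$, and Theorem 3.1 applies.

Let $\phi_R$ be the average of $\phi$ over ordered $n$-tuples from $R$, with $\phi_R=0$ if $|R|<n$. By Chebyshev's inequality,
$$\mathbb E_R\phi_R=\mathbb P(|R|\ge n)\,\bar\phi\ge\bar\phi-2/n .$$
For any law $Q$ of the $M$ treatments, $\mathbb E_Q\phi_R\le\alpha+d_{\mathrm{TV}}(\mathcal L_R,\mathcal M_\omega)$. Since $\alpha+2/n+2\delta M3^{1-\lambda}\le0.3$, Theorem 3.1 gives
$$\mathbb E_Q\bar\phi\le0.3+\frac{8n}M\sum_i\mathbb E_Q\,v_a(p_i)
=0.3+\frac{8n}M\max_g\ \mathbb E_Q\sum_{i,t}g_{i,t}(T_{-i})\{a-I(T_i=t)\}.$$
The maximum is over arrays of functions $g_{i,t}:\{0,1\}^{M-1}\to[0,1]$. The objective is affine in each of $Q$ and $g$, and both range over polytopes. By the minimax theorem, one array $g$ satisfies the inequality for all $Q$, including all point masses.

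Among these arrays, choose the one of smallest Euclidean norm. It is unique and is a Borel function of the constraints. By uniqueness, it is equivariant under permutations of the units. It therefore has the form $g_{i,t}(T_{-i})=g_t(X_i;B_{-i})$, which proves (1). □

### A.4 Proof of Theorem 3.2

We may assume $n\ge100$, since ignoring extra observations preserves Condition 1. The first fold consists of a preliminary sample and $2M-1$ further observations. Set
$$L=\lceil C_0\log n\rceil,\qquad M=\lceil C_1n^{1+8/K}\log^2n\rceil,\qquad m=\lceil C_2n\log n\rceil,$$
where $m$ is the size of the second fold. The constants $C_0,C_1,C_2$ depend only on $(\alpha,\eta)$ and are chosen sufficiently large in that order. Each step below fails with probability at most $\eta/4$.

**Step 1: choosing the level.** Compute $\hat{\mathcal O}$ on $\lceil200\log(8/\eta)\rceil$ disjoint preliminary blocks of size $n$. Let $\omega$ be the empirical $0.45$-quantile of the results. By the Dvoretzky–Kiefer–Wolfowitz–Massart inequality, with probability at least $1-\eta/4$ the empirical distribution function is uniformly within $0.05$ of the true one. In that case,
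$$\omega\le\operatorname{med}_P(\hat{\mathcal O}),\qquad\mathbb E_P\phi\ge0.4.$$
Condition on such an $\omega$. It is positive, because the continuity argument in Section A.3 gives $\mathbb P(\hat{\mathcal O}=0)\le\alpha$. If $K\omega\ge1/2$, any score will do. Otherwise take $a$ and $g_t$ from Proposition 3.1. It remains to show that $\tilde{\mathcal O}\le2a$.

**Step 2: finding a profitable training subset.** Identify subsets of $[2M-1]$ with the corresponding observations. For $|D|=M-1$ and $t\in\{0,1\}$, call $(D,t)$ *profitable* if
$$Z(D,t):=\frac1M\sum_{i\notin D}g_t(X_i;D)\{1.2a-I(T_i=t)\}\ge\frac1{1000n}.$$
For $|B|=M$, let $d(B)$ be the minimum of $|D\setminus B|$ over profitable pairs, with $d(B)=\infty$ if there are none. Define
$$h(B)=1.2^{\min\{d(B),L\}-L}\in(0,1].$$
Replacing one element of $B$ changes $h(B)$ by a factor of at most $1.2$. So, with $h_D=\min_{i\notin D}h(D\cup\{i\})$,
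$$\frac1M\sum_{i\notin D}h(D\cup\{i\})\,g_t(X_i;D)\{a-I(T_i=t)\}\le h_DZ(D,t)\le\frac{h_D}{1000n}+1.2^{-L}.\tag{6}$$
The last inequality holds because a profitable pair has $h_D=1.2^{-L}$ and $Z(D,t)\le1$.

Multiply (1) by $h(B)$ and take expectations over the data and a uniform $B$. A uniform $B$ with a uniform $i\in B$ can equally be generated as a uniform $D$ with a uniform $i\notin D$. Also $\mathbb Eh_D\le\mathbb Eh(B)$. Hence (6) gives
$$\mathbb E\big[h(B)(\bar\phi(B)-0.3)\big]\le0.016\,\mathbb Eh(B)+16n\,1.2^{-L}.$$

The U-statistic $\bar\phi(B)$ has mean at least $0.4$ and variance at most $n/(4M)$. Thus $\mathbb P(\bar\phi(B)<0.35)\le100n/M$, and the left side is at least $0.05\,\mathbb Eh(B)-35n/M$. It follows that
$$\mathbb Eh(B)\le30\,\big(35n/M+16n\,1.2^{-L}\big)\le\eta/4 .$$
By exchangeability, the same bound holds for the fixed set $B=[M]$. Since $h([M])=1$ when $d([M])\ge L$, with probability at least $1-\eta/4$ some profitable pair has $|D\setminus[M]|<L$. The learner takes the first such pair and outputs $S=g_t(X;D)$. If there is none, it outputs a constant.

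**Step 3: generalization.** We use a union bound as in sample compression [Littlestone and Warmuth, 1986]. There are at most $2M^{2L}$ pairs with $|D\setminus[M]|<L$. Fix one, condition on the observations in $D$, and write $S=g_t(X;D)$. The summands of $Z(D,t)$ are independent copies of $\xi=1.2aS-SI(T=t)$, and $\xi^2\le1.2aS+SI(T=t)$. Using $\exp(z)\le1+z+z^2$ for $z\le1$,
$$\mathbb E\exp(\xi/10)\le\exp(0.09\,\gamma),\qquad\gamma:=\mathbb E\big[S\{1.5a-I(T=t)\}\big].$$
If $\gamma<1/(2000n)$, Markov's inequality shows that the pair is profitable with probability at most $\exp\{-M/(20000n)\}$. For large $C_1$, the union of these events has probability at most $\eta/4$.

Outside this union, the selected score has $\gamma\ge1/(2000n)$. Since $S=\int_0^1I(S\ge y)\,dy$, some tail $A=[y,1]$ satisfies
$$1.5a\,\mathbb P(S\in A)-\mathbb P(T=t,S\in A)\ge\frac1{2000n}.\tag{7}$$

**Step 4: evaluation.** Let $\mu=ma\,\mathbb P(S\in A)$. By (7), $\mu\ge m/(3000n)$. In the second fold, let $i$ be the number of units with $S\in A$, and let $c$ be the number of those with $T=t$. These units have the $i$ highest scores. We have $\mathbb E[ai]=\mu$ and $\mathbb Ec\le1.5\mu$. By Chebyshev's inequality, $ai\ge0.9\mu$ and $c\le1.6\mu$ with probability at least $1-250/\mu\ge1-\eta/4$.

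On this event, $\mathrm{Bin}(i,2a)$ has mean at least $1.8\mu$. The Chernoff bound gives
$$\mathbb P\big(\mathrm{Bin}(i,2a)\le c\big)\le\exp(-\mu/90)\le\alpha/(4m)$$
for large $C_2$. Therefore $\tilde{\mathcal O}\le2a=K\omega\le K\operatorname{med}_P(\hat{\mathcal O})$. The total sample size is as claimed. □

### A.5 Proofs for Section 4

Both constructions have the following form. The covariate is $X=(J,W)$, where the *cell* $J$ is uniform on $[k]$ and $W$ is independent of $J$ with a fixed law. The propensity score in cell $j$ is determined by a parameter $\theta_j$, and the $\theta_j$ are i.i.d. under a prior.

**Lemma A.2.** *Fix $0<a<a'<1/2$ and consider a score-based O-value $\tilde{\mathcal O}$ on $N=o(k)$ observations. Suppose that, with probability tending to one, the posterior mean of $e(x)$ given the first fold lies in $[a',1-a']$ outside a set of covariate probability at most $1/k$. Then, averaging over the prior, $\mathbb P(\tilde{\mathcal O}>a)\ge1-\alpha-o(1)$.*

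*Proof.* Condition on such a first fold and on the learned score. The $\theta_j$ remain independent, and the joint law of $(X,S,U)$ does not depend on $\theta$. Fix $a''\in(a,a')$, and choose integers $L\to\infty$ with $LN/k\to0$.

Let $E$ be $\{U\le l/k\}$ or $\{U\ge1-l/k\}$, where $L\le l\le k$ is an integer. Then
$$k\,P_\theta(T=t,E)=\sum_{j=1}^kk\,P_\theta(T=t,E,J=j)$$
is a sum of independent variables in $[0,1]$, with posterior mean at least $a'(l-1)$. By the Chernoff bound, it is at least $a''(l+1)$ except with probability $\exp(-cl)$, where $c>0$ depends only on $a'$ and $a''$. With probability $1-o(1)$, this holds simultaneously for all $l\ge L$, both directions and both values of $t$.

On that event, monotonicity between grid points handles every tail of probability at least $L/k$. Consequently all $A\in\mathcal A$ satisfy
$$P_\theta(T=t,S\in A)-a''P_\theta(S\in A)\ge-L/k .$$

Let $\nu$ be the law under which $T$ and $S$ are independent fair bits. Every tail contains $0$ or $1$, so the same expression under $\nu$ is at least $(1/2-a'')/2$. Mix the law of $(T,S)$ with $\nu$, giving $\nu$ the weight $\zeta=2L/\{k(1/2-a'')\}$. The mixture has $\mathcal O^+_{\mathrm{DiT}}\ge a''$. Under it, the rule exceeds $a$ with probability at least $1-\alpha$. The two laws of the second fold differ in total variation by at most $N\zeta=o(1)$. □

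**Proof of Theorem 4.1.** Let
$$d=\lceil5K\rceil,\qquad k=\lceil n^{1+1/(4d)}\rceil,\qquad p=\lceil\tfrac23\log_2k\rceil .$$
Since $4d\le21K$, the range of $K$ implies $n^{1+1/(25K)}=o(k)$. It also implies $d!\le n^{1/13}$.

Let $W$ be uniform on $\mathbb F_2^p$. With probability $1/2$, a cell is *fair*, meaning that $e\equiv1/2$ there. Otherwise it is *linear*, meaning that $T=\langle\theta_j,W\rangle \bmod 2$ for a uniform $\theta_j\in\mathbb F_2^p$.

*The O-value.* Call a cell *checked* if it contains exactly $d$ observations and their $W$'s sum to zero. Report $\omega$ if there are at least $5000\log(1/\alpha)$ checked cells and more than $70\%$ of them contain an even number of treated units. Otherwise report $1/2$.

Condition 1 can fail only if all $e_i$ lie in $(\omega,1-\omega)$. In that case the checked cells are independently even, each with probability
$$\tfrac12\Big\{1+\prod_i(1-2e_i)\Big\}\le\tfrac12\{1+\exp(-2\omega d)\}<0.69 .$$
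Hoeffding's inequality gives design validity.

*Its power.* The number of cells with exactly $d$ observations has mean
$$(1+o(1))\,k(n/k)^d/d!\ \ge\ (1+o(1))\,k\,n^{-1/4-1/13}\ \gg\ \sqrt n .$$
Its variance is $O(n)$ by the Efron–Stein inequality. Each such cell is checked independently with probability $2^{-p}\ge k^{-2/3}/2$. Since $1/4+1/13<1/3$, the number of checked cells diverges in probability. Under the prior, they are independently even with probability $3/4$. So $\mathbb P(\hat{\mathcal O}=\omega)\to1$.

*Failure of scores.* Suppose a cell contains $r$ observations from the first fold. Their $W$'s satisfy two independent linear relations with probability at most $4^r4^{-p}$. With $N$ observations in total, $\mathbb E4^r\le\exp(3N/k)$. The probability that this happens in any cell is therefore $O(k4^{-p})=o(1)$.

With at most one independent relation, the likelihood ratio of a linear cell to a fair cell is at most $2$. The cell is then fair with posterior probability at least $1/3$, and all posterior means lie in $[1/6,5/6]$. Lemma A.2 applies with $a=0.1=K\omega$ and $a'=1/6$.

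Both conclusions now hold on average over $\theta$. By Markov's inequality, $P_\theta(\hat{\mathcal O}=\omega)=1-o(1)$ outside a set of prior probability $o(1)$. Some $\theta$ outside that set satisfies the second conclusion as well. □

**Proof of Theorem 4.2.** Let $p=\lceil\log^2n\rceil$ and $k=\lceil n^2/p^5\rceil$. Let $W$ be uniform on $\{-1,1\}^p$, and write $Y=2T-1$. In cell $j$, set $Y=W_{\theta_j}$ with $\theta_j\in[p]$. The family $\mathcal P_n$ consists of these laws, and the prior is uniform.

*The O-value.* For each cell with exactly two observations $(Y,W)$ and $(Y',W')$, compute
$$\xi=YY'\langle W,W'\rangle-\frac{\langle W,W'\rangle^2-p}{4\omega},\qquad|\xi|\le p^2/\omega .$$
The first term estimates the strength of the linear signal, as in Dicker [2014] and Kong and Valiant [2018]. The second removes the need to assume isotropy. Report $\omega$ if there are at least $8p^4\omega^{-4}\log(1/\alpha)$ such cells and the average of $\xi$ exceeds $1-\omega/2$. Otherwise report $1/2$.

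To check validity, take any law on this space with $\mathcal O^*>\omega$, and condition on the cells of all observations. Within a cell, put $\mu=\mathbb E[YW]$, $\Sigma=\mathbb E[WW^\top]$ and $s=\|\Sigma-I_p\|_F$. Since $|\mathbb E[Y\mid X]|\le1-2\omega$,
$$\|\mu\|^2=\mathbb E[Y\mu^\top W]\le(1-2\omega)\,\|\mu\|\sqrt{1+s}.$$
Thus $\|\mu\|^2\le1-2\omega+s$. Because $\Sigma$ has unit diagonal, $\mathbb E\langle W,W'\rangle^2=p+s^2$. Therefore
$$\mathbb E\xi=\|\mu\|^2-\frac{s^2}{4\omega}\le1-\omega .$$
The variables $\xi$ are conditionally independent, and Hoeffding's inequality gives validity.

*Its power.* Under every member of $\mathcal P_n$, we have $\|\mu\|=1$ and $s=0$, so $\mathbb E\xi=1$. The number of pairs sharing a cell has mean $(1+o(1))p^5/2$ and variance at most its mean. Three observations share a cell with probability $O(n^3/k^2)=o(1)$. So the number of usable cells is of order $p^5$, and Hoeffding's inequality proves the first claim.

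*Failure of scores.* Let $N\le n^{2-\epsilon}$ and $r=\lceil4/\epsilon\rceil$. Some cell contains more than $r$ first-fold observations with probability at most $k(N/k)^{r+1}=o(1)$.

The posterior of $\theta_j$ is uniform on the coordinates that agree with all observed labels in cell $j$. When the cell has at most $r$ observations, each incorrect coordinate agrees independently with probability at least $2^{-r}$. Since $p\gg\log k$, with probability $1-o(1)$ every cell retains at least $2^{-r-1}p$ coordinates.

The posterior mean of $e(j,w)$ is the fraction of those coordinates at which $w$ equals $1$. Fix $a'\in(a,1/2)$. By Hoeffding's inequality, this fraction lies in $[a',1-a']$ outside a set of covariate probability $2\exp(-cp)\le1/k$, for a constant $c>0$ and large $n$. Lemma A.2 proves the second claim. □

**Proof of Corollary 4.1.** Suppose the median were at most $\epsilon/100$ throughout $\mathcal P_n$ for infinitely many $n$. Apply Theorem 3.2 with $K=32/\epsilon$ and $\eta=0.1$. Since $(2-\epsilon)(1+\epsilon/4)<2-\epsilon/2$, for large $n$ we obtain a score-based O-value on at most $n^{2-\epsilon/2}$ observations. It is at most $0.32$ with probability at least $0.9$ throughout $\mathcal P_n$. This contradicts Theorem 4.2 with $a=0.32$ and $\epsilon/2$ in place of $\epsilon$. □
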